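# Implicit graph generators are asymptotically explicit: a Hammersley–Clifford theorem for approximate Stein operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate graph Stein operator is built from conditional edge probabilities which need not be the conditionals of any distribution. We determine which dense random graph such an operator characterises. Consider a Markov chain which resamples edges with probabilities given by a smooth equivariant function of the current graph, for example a graph neural network. The chain may be non-reversible, and it may depend on time and on finitely many vertex classes. For every $k\ge4$, we prove that its law on $n$ vertices is within relative entropy $O(n^{3-k})$ of an exponential random graph model fitted to the subgraph counts on at most $k$ vertices. The exponent is optimal. On bounded time intervals no weak-dependence condition is needed. For the stationary law it suffices that the mean-field equation is exponentially stable. Consequently, such a generator can be learned in total variation from a number of samples which does not depend on $n$.

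**MSC2020 Subject Classification.** 05C80, 60J27, 62E17, 82C22

## 1 Introduction

Many graph generators can be sampled from but have no tractable likelihood. Xu and Reinert (2022) introduced AgraSSt to assess such an implicit generator against one observed graph. They start from the Glauber Stein operator of an exponential random graph model (ERGM), which underlies the gKSS test (Xu and Reinert, 2021). They replace its conditional edge probabilities by estimates which condition only on a few summary statistics.

Their distributional theory concerns ERGMs at high temperature, and it leaves two questions. The estimated conditionals are usually incompatible, so which distribution does the operator characterise? And why should an operator modelled on ERGMs describe a generator which is not one?

For compatible conditionals, the Hammersley–Clifford theorem gives a Gibbs form (Besag, 1974; Frank and Strauss, 1986). Butts (2024) reviews graph processes designed to have an ERGM equilibrium. Incompatible conditionals define a pseudo-Gibbs sampler (Heckerman et al., 2000). Its stationary law can be located near any distribution which almost has these conditionals (Takabatake and Akaho, 2021), but it has no known general form. For edge-flip dynamics on dense graphs, Garbe et al. (2024) prove a law of large numbers.

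Finer results are available when the graph is already an ERGM. Reinert and Ross (2019) approximate $\mathbb Eh(X)$ using a Bernoulli graph, with error $O(\|\Delta h\|n^{3/2})$. Ding and Fang (2024) reach $O(\|\Delta h\|n)$ with a second-order model; see also Fang et al. (2025). They caution that the naive extension to higher orders may fail. Neither bound controls total variation. Liu, Liu and Lu (2026) obtain local likelihood expansions within a given ERGM family.

We prove the following.

1. The output of a smooth edge-resampling generator is an ERGM up to an arbitrarily small power of $n$ in relative entropy (Theorem 3.1).
2. So is the distribution characterised by a stable approximate Stein operator, whether or not its conditionals are compatible (Theorem 3.2). The rate is sharp at every order (Proposition 3.3).
3. For these generators, a finite list of statistics makes the AgraSSt operator asymptotically valid for all bounded test functions. An explicit likelihood can be learned at the parametric rate (Section 4).

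Section 2 fixes notation, Section 5 gives examples and Section 6 discusses limitations. All proofs of the main results are in Appendix A.

## 2 Background: conditional Stein operators

A graph on $[n]$ is a vector $x\in\{0,1\}^N$, indexed by the $N=\binom n2$ vertex pairs. We also view such vectors as symmetric matrices with zero diagonal. Let $x^{(s,a)}$ be $x$ with entry $s$ set to $a$. Put $\Delta_sf(x)=f(x^{(s,1)})-f(x^{(s,0)})$ and $\|\Delta f\|=\max_{s,x}|\Delta_sf(x)|$. The law with independent edges and mean vector $p$ is denoted by $\mathbb P_p$.

Given update probabilities $c_s(x)$, define
$$\mathcal Af(x)=\sum_s\big(c_s(x)-x_s\big)\Delta_sf(x).\tag{1}$$
This operator generates the chain in which each pair $s$ is resampled at rate one and becomes an edge with probability $c_s(x)$. It is a Stein operator for the stationary law of that chain.

For a law $q$ and a statistic $t$, the conditional operator $\mathcal A^{(s)}_{q,t}$ of Xu and Reinert (2022) is the $s$-th summand of (1) with $c_s(x)=q(X_s=1\mid\Delta_st(X)=\Delta_st(x))$. Conditioning on the other edges $X_{-s}$ gives
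$$\mathbb E_q\mathcal A^{(s)}_{q,t}f=\mathbb E_q\Big[\big\{q(X_s=1\mid\Delta_st)-q(X_s=1\mid X_{-s})\big\}\Delta_sf\Big].\tag{2}$$
The Stein identity under $q$ therefore needs a hypothesis on $t$. For example, if $t$ is the edge count, one obtains the operator of a graph with independent edges, whatever $q$ is.

## 3 An explicit likelihood for implicit generators

### 3.1 Regular generators

Fix $\varepsilon>0$ and $m\ge1$. The vertices are divided into classes $\mathcal C_1,\dots,\mathcal C_m$, each of size at least $\varepsilon n$. *Invariant* means invariant under class-preserving permutations.

A *feature* is a function $f(x;i_1,\dots,i_r)$ of a graph and some vertices, built in finitely many steps by the following rules.

- **(F1)** Edge indicators $x_{ij}$ and the indicators $\mathbb 1(i=j)$ and $\mathbb 1(i\in\mathcal C_a)$ are features.
- **(F2)** If $f_1,\dots,f_l$ are features and $\phi\in C^\infty(\mathbb R^l)$, then $\phi(f_1,\dots,f_l)$ is a feature.
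- **(F3)** The average of a feature over one vertex argument is a feature.

Features may depend on $n$ and on time. We always require that the size of the construction is uniformly bounded, and that each derivative of the functions $\phi$, including order zero, is uniformly bounded on compact sets. Languages of this kind are used to describe graph neural networks (Geerts and Reutter, 2022).

We consider the chain $(X_u)_{0\le u\le T}$ generated by (1) with time-dependent $c_s(u,x)$. Its law at time $u$ is $q_u$.

**Assumption 1.** We have $c_{\{i,j\}}(u,x)=f_u(x;i,j)$, where $f_u$ is a feature which is symmetric in $i,j$, is continuous in $u$, and takes values in $[\varepsilon,1-\varepsilon]$. Moreover $q_0=\mathbb P_{p(0)}$ for an invariant $p(0)\in[\varepsilon,1-\varepsilon]^N$.

For $w\in[0,1]^N$ let $\bar c_s(u,w)=\mathbb E_wc_s(u,X)$. The *mean-field equation* is $\dot w=\bar c(u,w)-w$.

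**Assumption 2.** There are $\Lambda,\lambda>0$, independent of $n$, such that any two solutions of the mean-field equation on an interval $[u',u]\subseteq[0,T]$ satisfy
$$\|w(u)-w'(u)\|_\infty\le\Lambda e^{-\lambda(u-u')}\|w(u')-w'(u')\|_\infty.$$

For fixed $T<\infty$, Assumption 2 follows from Assumption 1 (Section 5).

### 3.2 The fitted ERGM

Let $t^{(k)}(x)$ list the numbers of copies in $x$ of all class-labelled graphs with at most $k$ vertices and no isolated vertex. Disconnected graphs are included. Put $b=2k+8$ and
$$\Pi(w)=n\sum_{i=1}^n\sum_{a=1}^m\Big(\frac1n\sum_{j\in\mathcal C_a}w_{ij}\Big)^{b}+n^{2-b}\operatorname{tr}(w^b).$$
For an invariant law $q$ with full support and mean $p$, and a constant $M$, define
$$\mu_k[q](x)\propto\exp\big\{\beta^\top t^{(k)}(x)-M\,\Pi(x-p)\big\}.\tag{3}$$
Here $\beta$ is the unique vector for which $t^{(k)}$ has the same mean under (3) as under $q$. Equivalently, it minimises the relative entropy $\mathrm{KL}(q\,\|\,\cdot)$ in the family (3). By standard exponential family theory, it exists and depends smoothly on $q$.

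The function $\Pi(x-p)$ is affine in $t^{(b+1)}(x)$, so (3) is an ERGM whose number of terms does not depend on $n$. The role of $\Pi$ is to exclude distant phases, much as in the tapering of Fellows and Handcock (2017).

### 3.3 Main results

**Theorem 3.1.** *Let Assumptions 1 and 2 hold and let $k\ge4$. For every sufficiently large constant $M$ there is $C$ such that, for all large $n$ and all finite $u\le T$,*
$$\mathrm{KL}\big(q_u\,\|\,\mu_k[q_u]\big)\le C(1+u)\,n^{3-k}.$$
*In $\mu_k[q_u]$, the coefficient of each subgraph count on $v$ vertices is $O(n^{2-v})$.*

**Theorem 3.2.** *Let Assumptions 1 and 2 hold with $T=\infty$, and suppose that $c_s$ depends neither on time nor on $x_s$. Then the chain has mixing time $O(\log n)$. Let $q_\infty$ be the unique law satisfying $\mathbb E_{q_\infty}\mathcal Af=0$ for all $f$. For $k\ge4$, every sufficiently large constant $M$ and all large $n$,*
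$$\mathrm{KL}\big(q_\infty\,\|\,\mu_k[q_\infty]\big)\le Cn^{3-k}.$$

**Proposition 3.3.** *For each $k\ge4$ there is a chain as in Theorem 3.2 such that, for every sufficiently large constant $M$,*
$$\liminf_{n\to\infty}n^{k-3}\,\mathrm{KL}\big(q_\infty\,\|\,\mu_k[q_\infty]\big)>0.$$

By Pinsker's inequality, no test based on $o(n^{k-3})$ independent graphs can distinguish the generator, at a fixed time or in equilibrium, from its fitted ERGM.

The proofs rest on one estimate: a joint cumulant of edges spanning $v$ vertices is $O(n^{2-v})$. We prove it for the generator and for the fitted ERGM, although the latter need be neither ferromagnetic nor at high temperature. Two such laws which agree on $k$ vertices agree on every feature up to $O(n^{1-k})$. The growth of their relative entropy is bounded by $n^2$ times such a difference.

This last step is Yau's (1991) relative entropy method, with a reference measure chosen by moment matching. Cumulant bounds of a similar kind are known for mean-field particle systems (Paul et al., 2019; Duerinckx, 2021).

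## 4 Applications

In this section $q$ is either $q_T$ for a fixed $T<\infty$, or $q_\infty$ from Theorem 3.2.

### 4.1 Choosing the statistics in AgraSSt

**Corollary 4.1.** *Let $k\ge4$ and $t(x)=(t^{(k)}(x),\Pi(x-p))$, where $p$ is the mean of $q$. For every pair $s$ and every function $f$,*
$$|\mathbb E_q\mathcal A^{(s)}_{q,t}f|\le C\|\Delta f\|\,n^{(3-k)/2}.$$

### 4.2 Learning and comparing generators

**Corollary 4.2.** *Let $k\ge4$. Using only the vertex classes and $L$ independent samples from $q$, one can select an ERGM $\hat\mu$ with statistics $t^{(2k+9)}$ such that*
$$\mathbb E\,d_{TV}(q,\hat\mu)\le\delta_{L,n}:=C\big(L^{-1/2}+n^{(3-k)/2}\big).$$

Thus a level-$\alpha$ test for the explicit model $\hat\mu$, such as gKSS, has level at most $\alpha+\delta_{L,n}$ for the implicit generator.

Suppose next that one graph $x$ comes from one of two such generators $q,q'$. Select the generator with the larger learned likelihood at $x$. By the triangle inequality, the two error probabilities sum to at most $1-d_{TV}(q,q')+4\delta_{L,n}$. The best possible value, with both likelihoods known, is $1-d_{TV}(q,q')$.

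## 5 Examples

The bounds (A.1) below show that the Jacobian $D\bar c(u,w)$ is bounded, and Lipschitz in $w$, for the supremum norm.

**Diffusion and flow generators.** For fixed $T$, Gronwall's inequality gives Assumption 2 with $\lambda=1$ and $\Lambda=e^{CT}$. Since $c_s$ may depend on $x_s$, a time change covers all flip rates which are features bounded away from zero. Fixed-size message-passing or attention networks with smooth activations and normalised aggregation are features. This is an idealised form of continuous-time graph diffusion and flow models (Xu et al., 2024; Qin et al., 2024).

**Approximate Stein operators.** Let $c_s=g(\Delta_st)$, where $t$ consists of subgraph counts scaled by $n^{2-v}$ and $g$ is a smooth link with values in $[\varepsilon,1-\varepsilon]$. This is the form of a smoothed AgraSSt operator. Reinert and Xu (2024) use chains with estimated links as generators. Dobrushin's condition $\max_s\sum_e\|\Delta_ec_s\|_\infty\le\rho<1$ gives Assumption 2 with $\Lambda=1$ and $\lambda=1-\rho$.

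**The subcritical regime.** Let $m=1$ and let $c_s$ be increasing and independent of time. Suppose $\bar c_s(a\mathbf 1)\to\varphi(a)$, where $\varphi$ has a single fixed point $a^*$ and $\varphi'(a^*)<1$. The convergence holds in $C^1$, by the Lipschitz bound above.

Every solution lies between the two solutions started from $\mathbf 0$ and $\mathbf 1$. After a bounded time it therefore stays near $a^*\mathbf 1$. There $D\bar c$ has nonnegative entries and row sums uniformly below one, so Assumption 2 holds. This includes the subcritical ERGMs of Bhamidi et al. (2011), for which Theorem 3.2 gives approximations of all orders.

## 6 Discussion and future directions

The results concern dense graphs and smooth rates. They do not cover unsmoothed look-up tables, spectral features or continuous latent vertex variables. The estimator in Corollary 4.2 is not claimed to be computationally efficient. It would be interesting to know what replaces Theorem 3.2 when the mean-field equation has a limit cycle, and how the required motif size grows as the graph becomes sparse.

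## Appendix A: Proofs

Throughout, $n$ is large. Constants $C,c_0>0$ and $O(\cdot)$ terms are uniform in $n$ and $u$. They may depend on the assumptions and on fixed quantities such as $k$, $M$ and the size of a set of pairs. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$.

The vector $p\in[\varepsilon,1-\varepsilon]^N$ is always invariant. Put $y=x-p$, $\sigma_e^2=p_e(1-p_e)$ and $\Sigma=\operatorname{diag}(\sigma_e^2)$.

A multiset $K$ of pairs has vertex set $V(K)$, of size $v(K)$. It is *simple* if it has no repeats. Write $y^K=\prod_{e\in K}y_e$, write $y_K$ for the list $(y_e)_{e\in K}$, and let $\kappa_K=\kappa(y_K)$ be its joint cumulant.

Induction over (F1)–(F3) shows that a feature whose vertex arguments form the set $A$ satisfies
$$|f|\le C,\qquad|\Delta_ef|\le Cn^{-|e\setminus A|},\qquad|\Delta_e\Delta_{e'}f|\le Cn^{-|(e\cup e')\setminus A|}.\tag{A.1}$$

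For invariant $N\times N$ matrices $E$, three norms are uniformly equivalent: the $\ell^2$ operator norm, the $\ell^\infty$ operator norm, and $\max_{e,e'}n^{|e\setminus e'|}|E_{ee'}|$. The last controls all row and column sums, and hence the first two. Conversely, each entry $E_{ee'}$ fills a constant square submatrix of side at least $c_0n^{|e\setminus e'|}$. We write $\|E\|$ for any of these norms.

### A.1 Polynomial expansions and localisation

Let $\mathcal Q_r(\gamma)$ be the set of graphs such that
$$\Big|\sum_{j\in\mathcal C_a}\prod_{i\in A}y_{ij}\Big|\le n^{1-\gamma}\quad\text{for all }a\text{ and all }A\subseteq[n]\text{ with }1\le|A|\le r.$$
An invariant law is *localised at $p$* if, for some $\gamma\in(0,1/3]$, each $\mathcal Q_r(\gamma)$ holds w.o.p. By Hoeffding's inequality, $\mathbb P_p$ is localised with $\gamma=1/3$.

A multilinear polynomial $g=\sum_Jg_Jy^J$ is *admissible at $A$* if $v(J)$ is bounded, the coefficients are invariant under class-preserving permutations fixing $A$ pointwise, and
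$$|g_J|\le Cn^{-|V(J)\setminus A|}.$$
Then $\sum_J|g_J|\le C$. We call the vertices in $V(J)\setminus A$ *free*. Admissible polynomials which depend equivariantly on their vertex arguments are features.

**Lemma A.1.** *Let $f$ be a feature with argument set $A$, let $\gamma\in(0,1/3]$ and let $D>0$. There are $r$ and a polynomial $\tilde f$, admissible at $A$, such that $|f-\tilde f|\le Cn^{-D}$ on $\mathcal Q_r(\gamma)$. Any such polynomial has $\tilde f_{\{e\}}=\mathbb E_p\Delta_ef+O(n^{-D})$.*

*Proof.* Admissibility is preserved by averaging over a vertex argument. It is also preserved by products, after reducing with $y_e^2=\sigma_e^2+(1-2p_e)y_e$. Indeed, consider pairs $(J_1,J_2)$ which contribute to $y^J$ and have $a$ free vertices outside $V(J)$. There are $O(n^a)$ of them, each of weight $O(n^{-|V(J)\setminus A|-a})$. For later use, note that the weight has a further factor $1/n$ if $J_1$ and $J_2$ share a free vertex.

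On $\mathcal Q_r(\gamma)$ with $r$ large, the terms of an admissible polynomial which have a free vertex sum to $O(n^{-\gamma})$. To see this, sum over one free vertex first within each orbit.

Now argue by induction over the construction of $f$. Only (F2) needs attention. Write $\tilde f_i=f_i^0+f_i^1$, where $f_i^0$ collects the terms without free vertices. Then $f_i^1=O(n^{-\gamma})$. Expand $\phi$ about $(f_1^0,\dots,f_l^0)$ to order $\lceil D/\gamma\rceil$. The Taylor coefficients are bounded functions of the finitely many edges inside $A$, so the expansion is admissible.

The last assertion follows by multiplying by $y_e$ and taking expectations under $\mathbb P_p$. ∎

**Lemma A.2.** *Under a localised law, if $K$ is simple and $\mathcal I$ is an independent set of vertices in the graph $K$, then $|\mathbb Ey^K|+|\kappa_K|\le Cn^{-\gamma|\mathcal I|}$.*

*Proof.* By invariance we may average $y^K$ over all class-preserving embeddings of $K$. Fix the images of the vertices outside $\mathcal I$. Use inclusion–exclusion over partitions of $\mathcal I$ to remove the constraint that the remaining images are distinct. Each resulting sum factorises. On $\mathcal Q_r(\gamma)$, a singleton part contributes $O(n^{1-\gamma})$. A part of size $l\ge2$ contributes at most $n\le n^{l(1-\gamma)}$.

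This proves the moment bound. For $\kappa_K$, apply it to each factor in the moment–cumulant formula. ∎

**Lemma A.3.** *Under Assumptions 1 and 2 there are $\gamma,\eta>0$ with the following property. Let $\bar p(u)\in[\varepsilon,1-\varepsilon]^N$ be an invariant solution of the mean-field equation, and put $\ell=\eta\log n$. For every initial graph, every $r$ and every $u\ge\ell$, w.o.p. $X_u$ lies in $\mathcal Q_r(\gamma)$ centred at $\bar p(u)$. If $X_0\sim\mathbb P_{\bar p(0)}$, this holds for every $u\ge0$.*

*Proof.* For $u\ge\ell$, condition on $X_{u-\ell}$, and start both a mean-field solution $w$ and a process $Z$ from this graph at time $u-\ell$. For $u<\ell$, take $w=\bar p$ and $Z_0=X_0$.

Update $Z_s$ with probability $\bar c_s(\cdot,w^{(s,Z_s)})$, using the same clocks and uniform variables as for $X$. Then $Z$ has independent edges with mean $w$. By (A.1) and the bounded differences inequality,
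$$\zeta_s=|c_s(\cdot,Z)-\bar c_s(\cdot,w^{(s,Z_s)})|$$
is $O(n^{-1/2})$ in every $L^j$.

Let $\nu_i$ count the updates of pairs at vertex $i$ in which the two processes receive different values. By (A.1), its intensity is at most $C\max_j\nu_j+\sum_{s\ni i}\zeta_s$. Its compensated martingale has unit jumps and predictable variation at most $n\ell$. Hence w.o.p., for all $i$, both this martingale and the time integral of $\sum_{s\ni i}\zeta_s$ stay below $n^{2/3}$. Gronwall's inequality gives
$$\max_i\nu_i\le2n^{2/3}e^{C\ell}\le n^{3/4}$$
if $\eta$ is small.

Assumption 2 gives $\|w(u)-\bar p(u)\|_\infty\le\Lambda n^{-\lambda\eta}$. Apply Hoeffding's inequality to $Z_u$. It follows that w.o.p. the sums defining $\mathcal Q_r$ are $O(n^{3/4}+n^{1-\lambda\eta})$ at $X_u$. ∎

Let $p(u)$ be the mean of $q_u$. Since $\dot p_s=\mathbb Ec_s-p_s$, it stays in $[\varepsilon,1-\varepsilon]^N$ and $|\dot p_s|\le1$. Take $\bar p(0)=p(0)$. Lemmas A.2 and A.3 give $\|p(u)-\bar p(u)\|_\infty=O(n^{-\gamma})$. After decreasing $\gamma$, the law $q_u$ is therefore localised at its own mean.

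Let $G(u,u')$ be the propagator of the linear equation with matrix $H(u)=D\bar c(u,p(u))-\mathrm{Id}$. Differentiating Assumption 2 bounds the corresponding propagator along $\bar p$. The two matrices differ by $O(n^{-\gamma})$, so Gronwall's inequality gives
$$\|G(u,u')\|\le Ce^{-c_0(u-u')}.\tag{A.2}$$

### A.2 Cumulant bounds

From now on laws are centred at their means, so $\kappa_{\{e\}}=0$.

Let $K=K'+e$ be a multiset with $K'\neq\emptyset$, and let $g$ be admissible at $e$. The formula of Leonov and Shiryaev (1959) for cumulants of products states that
$$\kappa(g,y_{K'})=\sum_Jg_J\sum_{\mathcal P}\prod_{B\in\mathcal P}\kappa_B.\tag{A.3}$$
Here $\mathcal P$ runs over the partitions of the disjoint union $J\sqcup K'$ in which every block contains an element of $J$.

Given $J$, put
$$W=V(K)\setminus V(J+e),\qquad z=|(V(J)\cap V(K))\setminus e|=v(K)-2-|W|.$$
The sets $J$ with a given value of $z$ have total weight $\sum|g_J|=O(n^{-z})$. Each block contains a pair from $J$, and this pair avoids $W$. Therefore
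$$\sum_{B\in\mathcal P}(v(B)-2)\ge\sum_{B\in\mathcal P}|V(B)\cap W|\ge|W|.\tag{A.4}$$
The case $|J|=1$ yields
$$\sum_{e'}n^{-|e'\setminus e|}\,n^{2-v(K'+e')}\le Cn^{2-v(K'+e)}.\tag{A.5}$$

Call $(J,\mathcal P)$ *tight* if equality holds throughout (A.4) and no block is a singleton. Call it a *pairing* if each block consists of one element of $J$ and one of $K'$.

**Lemma A.4.** *A tight term has $|J|\le|K'|$ and $v(J+e)\le v(K)$. If moreover $K$ is simple and $v(J+e)=v(K)$, then it is a pairing.*

*Proof.* Equality in (A.4) makes the sets $V(B)\cap W$ disjoint. It also leaves each block exactly two vertices outside $W$, and hence exactly one element $e_B$ of $J$. Each block also contains an element of $K'$, so $|J|\le|K'|$.

Let $a_B$ be the number of endpoints of $e_B$ outside $V(K)$. The elements of $K'$ in $B$ lie within a set of $|V(B)\cap W|+2-a_B$ vertices. Thus $a_B\le|V(B)\cap W|$, and
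$$v(J+e)\le v(K)-|W|+\sum_Ba_B\le v(K).$$
If equality holds, the elements of $K'$ in each block lie on two vertices. For simple $K$ there is then only one. ∎

**Proposition A.5.** *Consider a chain (1) whose update probabilities are features. Suppose it either starts from a product law or is stationary. If its laws are uniformly localised at their means and (A.2) holds, then for every multiset $K$,*
$$|\kappa_K|\le Cn^{2-v(K)}.\tag{A.6}$$

*Proof.* We prove, for $\alpha=\gamma,2\gamma,\dots$, the statement
$$(\mathrm S_\alpha):\qquad|\kappa_K|\le Cn^{-\min(v(K)-2,\ \alpha)}\quad\text{for every }K.$$

It suffices to treat simple $K$. Indeed, for $K'\ne\emptyset$, expanding $\kappa(y_e^2,y_{K'})$ gives
$$\kappa_{K'+e+e}=(1-2p_e)\kappa_{K'+e}-\sum_{K'=K_1\sqcup K_2}\kappa_{K_1+e}\,\kappa_{K_2+e},\tag{A.7}$$
and induction on the number of pairs handles repeats. In particular, $(\mathrm S_\gamma)$ follows from Lemma A.2.

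Assume $(\mathrm S_\alpha)$. For a simple tuple $K=(e_1,\dots,e_j)$ with $j\ge2$, equation (1) and the moment–cumulant formula give
$$\dot\kappa_K=\sum_{e\in K}\kappa(c_e-x_e,\,y_{K-e}).\tag{A.8}$$
Expand $c_e$ by Lemma A.1 with $D=\alpha+3$, and let $r$ bound $v(J)$ in this expansion. Let $\kappa^\circ$ equal $\kappa$ on simple $j$-tuples and zero on all others. Define $F$ by
$$\dot\kappa^\circ=\mathbf H\kappa^\circ+F,$$
where $\mathbf H$ is the sum of the actions of $H$ on the $j$ coordinates.

For simple $K$, the quantity $F_K$ consists of an error $O(n^{2-D})$ and of the terms of (A.3) with $|J|\ge2$ or $J=\{e'\}\subseteq K-e$. For other $K$ it equals $-(\mathbf H\kappa^\circ)_K$. By (A.4) and (A.5), in both cases
$$|F_K|\le C(n^{2-v(K)}+n^{-\alpha}).\tag{A.9}$$

For simple $K$ we can do better. Terms in which every block has $v(B)-2\le\alpha$ contribute $O(n^{2-v(K)})$. Every other term has a factor $O(n^{-\alpha})$. If $z\ge1$, the weight supplies a further factor $1/n$. If $z=0$, then $K-e+J$ is simple, so any second block supplies a factor $O(n^{-\gamma})$. Hence
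$$|F_K|\le C\big(n^{2-v(K)}+n^{-\alpha-\gamma}+\max|\kappa_{K-e+J}|\big).\tag{A.10}$$
The maximum is over $e\in K$ and $J$ with $|J|\ge2$, $v(J)\le r$ and $z=0$. These graphs $K-e+J$ have more edges than $K$ and at least as many vertices.

Fix $\chi\ge r+2$. If $K$ is $\chi$-colourable, then so is each graph in that maximum. We prove $(\mathrm S_{\alpha+\gamma})$ for $\chi$-colourable $K$ by downward induction on $j$. For all sufficiently large $j$ it follows from Lemma A.2, since $K$ has an independent set of size at least $v(K)/\chi$.

For the induction step, use
$$\kappa_K(u)=\int^u\sum_{K^*=(e_1^*,\dots,e_j^*)}\ \prod_iG_{e_ie_i^*}(u,u')\,F_{K^*}(u')\,du'.$$
The lower limit is $0$, or $-\infty$ in the stationary case. By (A.2), the product is at most $Ce^{-c_0(u-u')}\prod_in^{-|e_i^*\setminus e_i|}$.

Call $K^*$ *generic* if the new endpoints, those in the sets $e_i^*\setminus e_i$, are distinct and lie outside $V(K)$. A generic $K^*$ is simple and maps homomorphically to $K$, so it is $\chi$-colourable. By (A.10) and the induction hypothesis,
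$$|F_{K^*}|\le C(n^{2-v(K^*)}+n^{-\alpha-\gamma}).$$
The non-generic tuples have total weight $O(1/n)$, and for them we use (A.9). Finally, applying (A.5) to each coordinate sums the terms $n^{2-v(K^*)}$ to $O(n^{2-v(K)})$.

This completes the step. Since $\chi$ was arbitrary, $(\mathrm S_{\alpha+\gamma})$ follows. ∎

The proposition applies to $q_u$. Under (A.6), each term of (A.3), summed over its orbit, is $O(n^{2-v(K)})$, and
$$\text{the non-tight terms of (A.3) contribute }O(n^{1-v(K)}).\tag{A.11}$$

**Lemma A.6.** *Let $q$ and $\mu$ be localised at a common mean and satisfy (A.6). If $\mathbb E_qt^{(k)}=\mathbb E_\mu t^{(k)}$, then $|\mathbb E_qf-\mathbb E_\mu f|\le Cn^{1-k}$ for every feature $f$.*

*Proof.* By invariance, all moments and cumulants spanning at most $k$ vertices agree. All other cumulants are $O(n^{1-k})$. So every moment $\mathbb Ey^J$ agrees up to $O(n^{1-k})$. Apply Lemma A.1 with $D=k$. ∎

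**Lemma A.7.** *The covariance matrix $\Gamma(u)$ of $q_u$ satisfies $\|\Gamma(u)\|+\|\Gamma(u)^{-1}\|\le C$.*

*Proof.* The bound on $\Gamma$ is part of (A.6). From (1),
$$\dot\Gamma_{ee'}=\kappa(c_e-x_e,y_{e'})+\kappa(c_{e'}-x_{e'},y_e)+\mathbb 1(e=e')\,\mathbb E|c_e-x_e|.$$
When $|K'|=1$, terms with $|J|\ge2$ are not tight. Thus (A.11) gives $\dot\Gamma=H\Gamma+\Gamma H^\top+E$, where
$$E=\operatorname{diag}(\mathbb E|c_e-x_e|)+O(1/n)\succeq\tfrac\varepsilon2\,\mathrm{Id}.$$
Solve this equation from time $\max(0,u-1)$. Since $\|H\|\le C$ and $\Gamma(0)=\Sigma$, we get $\Gamma(u)\succeq c_0\mathrm{Id}$. ∎

### A.3 Localisation of the ERGM

Every model (3) can be written as $\mu\propto\mathbb P_p\,e^{U(y)-M\Pi(y)}$, where
$$U(w)=\sum_eh_ew_e+\sum_{K\text{ simple},\ 3\le v(K)\le k}\theta_K\,n^{2-v(K)}w^K$$
has invariant coefficients. Write the quadratic part of $U$ as $\frac12\langle w,\Theta w\rangle$, with $\Theta$ symmetric. We call $\mu$ *$(R,\delta,R')$-tame* if
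$$|\theta_K|\le R,\qquad\Sigma^{-1}-\Theta\succeq\delta\,\mathrm{Id},\qquad|h_e|\le R'/n.$$

In $\mathbb E_p\Pi$, only terms in which every edge is repeated survive. Such terms span at most $b/2+1$ vertices, so
$$\mathbb E_p\Pi=O(n^{3-b/2})=O(n^{-k-1}).\tag{A.12}$$

**Proposition A.8.** *There is $M_0(R,\delta)$ such that, for fixed $M\ge M_0(R,\delta)$ and fixed $R'$, every $(R,\delta,R')$-tame model is localised at $p$ with $\gamma=1/15$.*

*Proof.* **Step 1: a deterministic inequality.** For $w\in[0,1]^N-p$, put
$$|w|^2=\sum_ew_e^2,\qquad\varrho=\frac{\|w\|_{\rm op}}n,\qquad d_{ia}=\frac1n\sum_{j\in\mathcal C_a}w_{ij},\qquad\mathcal D_l=n\sum_{i,a}|d_{ia}|^l.$$
Let $I(w)=\mathrm{KL}(\mathbb P_{p+w}\|\mathbb P_p)$, so that $I(w)\ge2|w|^2$. We claim that
$$U(w)-M\Pi(w)-I(w)\le-c_0|w|^2+O(n).\tag{A.13}$$

Up to $O(n)$, each orbit of terms in $U$ is a bounded multiple of $n^{2-v(K)}\sum\prod w$, summed over all class-preserving maps $V(K)\to[n]$. Consider first $|K|\ge3$.

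- Suppose $K$ has an edge whose ends both have degree at least two. Sum over the images of these ends first. The result is at most $\|w\|_{\rm op}$ times the product of two row norms of $w$. The whole expression is therefore at most $2\varrho|w|^2$ in absolute value.
- Otherwise $K$ is a union of disjoint stars. Hölder's inequality and $|d_{ia}|\le1$ then give the bound $\mathcal D_3$.

For the quadratic part, choose $\eta_0>0$ with $(1+\eta_0)\Theta\preceq\Sigma^{-1}$. Put $\tilde\Theta=\Sigma^{1/2}\Theta\Sigma^{1/2}$ and
$$E=\Sigma^{-1/2}\Big[\mathrm{Id}-\big(\mathrm{Id}-(1+\eta_0)\tilde\Theta\big)^{1/2}\Big]\Sigma^{-1/2}.$$
Then $2E-E\Sigma E=(1+\eta_0)\Theta$. The bracket is $\tilde\Theta$ times a bounded invariant matrix. Since $\tilde\Theta$ has zero diagonal, $E$ is bounded and invariant with diagonal $O(1/n)$.

Let $\zeta=Ew$ and $\bar d_i=\max_a|d_{ia}|$. Invariance gives
$$|\zeta_{ij}|\le C\Big(\bar d_i+\bar d_j+\frac1n\sum_l\bar d_l+\frac1n\Big).$$
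The Bernoulli log-moment generating function has third derivative bounded by one. Convex duality therefore yields
$$I(w)\ge\langle w,\zeta\rangle-\tfrac12\langle\zeta,\Sigma\zeta\rangle-\sum_e|\zeta_e|^3\ge\frac{1+\eta_0}2\langle w,\Theta w\rangle-C\mathcal D_3-C.$$

Combining these bounds gives
$$U-I\le-2c_0|w|^2+C(\varrho|w|^2+\mathcal D_3)+O(n),$$
with $c_0,C$ independent of $R'$. For any $\eta>0$,
$$\varrho|w|^2\le\eta|w|^2+\eta^{1-b}n^2\varrho^b,\qquad\mathcal D_3\le2\eta|w|^2+\eta^{3-b}\mathcal D_b.$$
Also $\Pi\ge\mathcal D_b+n^2\varrho^b$. Choosing $\eta$ small and then $M$ large proves (A.13).

**Step 2: the operator norm.** We use a covering argument in the manner of Chatterjee and Varadhan (2011) and Cook and Dembo (2020).

Each $w$ has at most $n^{2/3}$ eigenvalues of modulus above $n^{2/3}$. Rounding these eigenvalues and their eigenvectors covers the cube by $\exp(Cn^{5/3}\log n)$ operator-norm balls of radius $2n^{2/3}$. Let $\mathcal B$ be the intersection of one ball with the cube. Replacing one factor $w$ at a time shows that $U$ and $\Pi$ vary by $O(n^{5/3})$ on $\mathcal B$.

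Moreover $\mathbb P_p(y\in\mathcal B)\le e^{-\min_{\mathcal B}I}$. Indeed, the law conditioned on $\mathcal B$ has its mean in $\mathcal B$, and its relative entropy is at least the value of $I$ at that mean.

The normalising constant $\mathbb E_pe^{U-M\Pi}$ is at least $1/2$, by Jensen's inequality and (A.12). Since $|w|^2\ge\|w\|_{\rm op}^2/2$, inequality (A.13) gives
$$\mu(\|y\|_{\rm op}>n^{6/7})\le\exp(Cn^{5/3}\log n-c_0n^{12/7}).$$

**Step 3: a single vertex.** Fix $i$ and condition on the graph on $[n]\setminus\{i\}$. By Step 2 we may assume that its centred matrix has norm at most $n^{6/7}$. Put $d=(d_{ia})_a$, evaluated at $w=y$.

Consider the terms of $U-M\Pi$ involving $i$. Maps sending two or more vertices to $i$ contribute $O(1)$. Suppose exactly one vertex is sent to $i$ and some edge avoids that vertex. Summing over the ends of this edge bounds the contribution by $O(n^{6/7})$. Only stars centred at $i$ remain. Hence
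$$U-M\Pi=\text{const}+n\,g(d)+O(n^{6/7}),\qquad g(d)=g_2(d)+O(|d|^3)-M\sum_ad_a^b.$$
Here $g_2$ is quadratic and the cubic bound does not depend on $M$ or $R'$.

Let $w$ be supported on the pairs at $i$, constant on each class, with the given values $d_a$. Then
$$ng_2(d)=\tfrac12\langle w,\Theta w\rangle+O(|d|^2),\qquad I(w)\ge\tfrac12\langle w,\Sigma^{-1}w\rangle-Cn|d|^3.$$
After increasing $M_0$, we have $(1+\eta_0/2)\,ng(d)\le I(w)$.

Each possible value of $d$ has $\mathbb P_p$-probability at most $e^{-I(w)}$. Thus $\mathbb E_pe^{(1+\eta_0/2)ng}\le(n+1)^m$. Jensen's inequality gives $\mathbb E_pe^{ng}\ge c_0$. By Hölder's inequality, an event $\mathcal E$ concerning the edges at $i$ has conditional $\mu$-probability at most
$$e^{Cn^{6/7}}\,\mathbb P_p(\mathcal E)^{\eta_0/(2+\eta_0)}.$$

For $A\ni i$, take $\mathcal E=\{|\sum_{j\in\mathcal C_a}\prod_{i'\in A}y_{i'j}|>n^{14/15}\}$. Hoeffding's inequality gives $\mathbb P_p(\mathcal E)\le2e^{-2n^{13/15}}$. As $13/15>6/7$, a union bound finishes the proof. ∎

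We next obtain cumulant bounds for tame models. Let $\psi$ be the logistic function. The conditional edge probabilities of $\mu$ are
$$\pi_e=\psi\big(\psi^{-1}(p_e)+\Delta_e(U-M\Pi)\big).$$
The polynomial $\Delta_e(U-M\Pi)$ is admissible at $e$ and does not involve $y_e$. Because $\Pi\ge0$, (A.12) shows that every coefficient of $\Pi$ in the basis $(y^K)$ is $O(n^{-k-1})$. In particular, the constant term of $\Delta_e(U-M\Pi)$ is $O(1/n)$.

Expand $\psi$ to accuracy $n^{-k-2}$ on $\mathcal Q_r(1/15)$, and use the remark on shared free vertices in Lemma A.1. For $J\ne\emptyset$ with $e\notin J$ and $v(J+e)\le k+1$, the coefficients satisfy
$$n^{v(J+e)-2}\,\pi_{e,J}=\sigma_e^2\theta_{J+e}+\sum\psi^{(l)}(\psi^{-1}(p_e))\prod_{i=1}^l\theta_{J_i+e}+O(1/n).\tag{A.14}$$
The sum is over partitions of $J$ into $l\ge2$ parts sharing no vertex outside $e$. Each part then has $v(J_i+e)<v(J+e)$. We set $\theta_K=0$ when $v(K)>k$.

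The law $\mu$ is stationary for the chain with $c_e=\pi_e$. By (A.14), this chain has
$$H=-\Sigma(\Sigma^{-1}-\Theta)+O(1/n),$$
which satisfies (A.2). Propositions A.5 and A.8 now show that *a tame model with mean $p$ and $M\ge M_0$ satisfies (A.6).*

### A.4 The fitted parameters

**Proposition A.9.** *Under Assumptions 1 and 2 there are $R,\delta$ with the following property. For each $M\ge M_0(R,\delta)$ there is $R'$ such that, for large $n$, all the models $\mu_k[q_u]$ are $(R,\delta,R')$-tame.*

*Proof.* Suppose first that $\mu=\mu_k[q_u]$ is tame with some constants $(R,\delta,R')$, and that $M\ge M_0(R,\delta)$. We derive improved constants.

In this proof $O(\cdot)$ may depend on $R,\delta,R',M$, but $C_*$ may not. The cumulants of $\mu$ on at most $k$ vertices equal those of $q_u$, so they are bounded by $C_*n^{2-v}$. Since $k\ge4$, the two laws have the same covariance matrix, and $\|\Gamma\|+\|\Gamma^{-1}\|\le C_*$. Conditioning on $x_{-e}$ gives
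$$\kappa_{K'+e}=\kappa(\pi_e,y_{K'})\qquad(e\notin K').\tag{A.15}$$

**Step 1: the quadratic form.** Take $|K'|=1$ in (A.15). Lemma A.4, (A.11) and (A.14) give the off-diagonal entries of the identity
$$\Gamma=\Sigma+\Sigma\Theta\Gamma+O(1/n),$$
where the error is in norm. The diagonal entries hold because $(\Theta\Gamma)_{ee}=O(1/n)$. Therefore
$$\Sigma^{-1}-\Theta=\Gamma^{-1}+O(1/n)\succeq C_*^{-1}\mathrm{Id}.$$

**Step 2: the coefficients $\theta_K$.** We use induction on $v=3,\dots,k$. Assume $|\theta_K|\le C_*$ whenever $v(K)<v$. By (A.14), $|\pi_{e,J}|\le C_*n^{2-v(J+e)}$ for nonempty $J$ with $v(J+e)<v$.

Fix $e$ and $j\le\binom k2$. Define a tensor by $\tau(e_1,\dots,e_j)=\pi_{e,\{e_1,\dots,e_j\}}$ on simple tuples and zero otherwise. Put $\hat\tau=\Gamma^{\otimes j}\tau$. Then $\hat\tau(K')$ is exactly the sum of the pairing terms in the expansion (A.3) of $\kappa(\pi_e,y_{K'})$.

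Write $v'=v(K'+e)$. We always have $\hat\tau(K')=O(n^{2-v'})$. In two cases we have the stronger bound $|\hat\tau(K')|\le C_*n^{2-v'}$.

- Suppose $v'<v$. By Lemma A.4, every tight term has $v(J+e)<v$.
- Suppose $v'=v$ and $K'+e$ is simple. By (A.15), $\hat\tau(K')$ equals $\kappa_{K'+e}$ minus the tight terms which are not pairings, up to $O(n^{1-v})$. By Lemma A.4, those terms have $v(J+e)<v$.

In both cases the coefficients involved are bounded by the induction hypothesis. The blocks of a tight term span at most $v'\le k$ vertices, so their cumulants also have constants $C_*$. The non-tight terms are covered by (A.11).

Now let $K+e$ be simple with $v$ vertices, and evaluate $\tau=(\Gamma^{-1})^{\otimes j}\hat\tau$ at $K$. By (A.5), the two cases above contribute at most $C_*n^{2-v}$. Tuples with $v'>v$ contribute $O(n^{1-v})$. So do tuples with $v'=v$ for which $K'+e$ has repeats, since their total weight is $O(1/n)$.

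Thus $|\pi_{e,K}|\le C_*n^{2-v}$. Formula (A.14) then gives $|\theta_{K+e}|\le C_*$.

**Step 3: the coefficients $h_e$.** Let $\pi'_e$ be $\pi_e$ with $h_e$ replaced by zero. Its expansion has admissibility constants depending on $R,M$ but not on $R'$. Its constant term is $p_e+O(n^{-2})$. For $J\ne\emptyset$, we have $|\mathbb E_\mu y^J|\le C_*/n$ if $v(J)\le3$, and $\mathbb E_\mu y^J=O(n^{-2})$ otherwise. Hence
$$|\mathbb E_\mu\pi'_e-p_e|\le C(R,M)/n.$$
But $\mathbb E_\mu\pi_e=p_e$, and $\pi_e-\pi'_e$ is $h_e$ times a factor bounded below in terms of $R,M$. So $|h_e|\le R_1'(R,M)/n$ for some $R_1'(R,M)$.

We have shown that $(R,\delta,R')$-tameness implies $(R_1,\delta_1,R_1'(R,M))$-tameness for large $n$. Here $R_1,\delta_1$ do not depend on $R,\delta,R',M$. We may take $R_1,R_1'\ge1\ge\delta_1$.

**Step 4: continuation.** Choose $R=2R_1$ and $\delta=\delta_1/2$, then $M\ge M_0(R,\delta)$, and then $R'=2R_1'(R,M)$. The fitted parameters are continuous in $u$. By Steps 1–3, the set of times at which the model is $(R,\delta,R')$-tame is both open and closed. It remains to show that it contains $0$.

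At time $0$, the fitted $U$ minimises the convex function $U\mapsto\mathbb E_pe^{U-M\Pi}$. Consider the box in which the coefficient of each $y^K$ has modulus at most $n^{-v(K)}$. On this box $|U|\le C$ and $\mathbb E_pU=0$. On its boundary $\mathbb E_pU^2\ge c_0n^{-k}$, so (A.12) gives
$$\mathbb E_pe^{U-M\Pi}\ge1+c_0n^{-k}-O(n^{-k-1})>1\ge\mathbb E_pe^{-M\Pi}.$$
The minimiser therefore lies inside the box, and it is $(1,1,1)$-tame. ∎

### A.5 Proof of Theorem 3.1

Write $q=q_u$ and $\mu=\mu_k[q_u]$. The bound on the coefficients follows from Proposition A.9 by expanding $y^K$ in the variables $x_e$. By Propositions A.5, A.8 and A.9, Lemma A.6 applies to $q$ and $\mu$, uniformly in $u$.

Let $f=q/\mu$. Since $\log a\le a-1$, we have $\mathcal A\log f\le(\mathcal Af)/f$. Hence
$$\frac d{du}\mathrm{KL}(q\|\mu)=\mathbb E_q\mathcal A\log f-\mathbb E_q\partial_u\log\mu\le\mathbb E_\mu\mathcal Af-\mathbb E_q\partial_u\log\mu.$$

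For the first term, put $\tilde c_s=\pi_sc_s(x^{(s,1)})+(1-\pi_s)c_s(x^{(s,0)})$. Then
$$\mathbb E_\mu[c_s-x_s\mid x_{-s}]=\tilde c_s-\pi_s,\qquad\Delta_sf=\frac{\mathbb E_\mu[(x_s-\pi_s)f\mid x_{-s}]}{\pi_s(1-\pi_s)}.$$
Consequently $\mathbb E_\mu\mathcal Af=\mathbb E_q\mathcal R$, where
$$\mathcal R=\sum_s\frac{(\tilde c_s-\pi_s)(x_s-\pi_s)}{\pi_s(1-\pi_s)}\qquad\text{and}\qquad\mathbb E_\mu\mathcal R=0.$$
The substitution $x\mapsto x^{(s,a)}$ can be expressed using equality indicators, and the logit of $\pi_s$ is a feature by tameness. So $n^{-2}\mathcal R$ is a feature. Lemma A.6 gives $\mathbb E_q\mathcal R=O(n^{3-k})$.

For the second term, use $\mathbb E_\mu\partial_u\log\mu=0$ and the matching of $t^{(k)}$ to obtain
$$\mathbb E_q\partial_u\log\mu=-M(\mathbb E_q-\mathbb E_\mu)\,\partial_u\Pi(x-p(u)).$$
Since $|\dot p_s|\le1$, the function $n^{-2}\partial_u\Pi$ is a feature. This term is also $O(n^{3-k})$.

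Finally, comparison with $U=0$ shows that $\mathrm{KL}(q_0\|\mu_k[q_0])\le M\mathbb E_{p(0)}\Pi=O(n^{-k-1})$. Integrating in $u$ proves the theorem. ∎

### A.6 Proof of Theorem 3.2

By Assumption 2 and the contraction principle, the mean-field equation has a unique equilibrium $p^*$. It is invariant and lies in $[\varepsilon,1-\varepsilon]^N$. The matrix $H^*=D\bar c(p^*)-\mathrm{Id}$ satisfies $\|e^{uH^*}\|\le Ce^{-\lambda u}$. In Steps 1 and 2 we centre at $p^*$.

**Step 1: the Jacobian at a typical graph.** Put $H_{se}(x)=\Delta_e(c_s-x_s)$. We claim that, for $r$ large, $\|H(x)-H^*\|_{\rm op}\to0$ uniformly on $\mathcal Q_r(\gamma)$.

Expand $c_s$ by Lemma A.1 with $D=3$ on $\mathcal Q_r(\gamma/2)$. This set contains every graph within two flips of $\mathcal Q_r(\gamma)$. Setting $x_s=0$ removes $y_s$ from the expansion. For $e\ne s$ we obtain
$$\Delta_ec_s=\sum_{J\ni e}c_{s,J}\,y^{J-e}+O(n^{-3}).$$
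The term $J=\{e\}$ is $H^*_{se}+O(n^{-3})$. The terms with a vertex outside $s\cup e$ sum to $O(n^{-|e\setminus s|-\gamma})$. These errors have row and column sums $O(n^{-\gamma})$.

Two kinds of term remain.

- For $s=\{i,j\}$ and $e=\{i,l\}$, they are class-dependent multiples of $y_{jl}/n$. Grouping by $i$ bounds their operator norm by $C\|y\|_{\rm op}/n$. This is $O(n^{-\gamma/2})$, because the matrix $y^2$ has absolute row sums $O(n^{2-\gamma})$.
- For disjoint $s,e$, they form finitely many matrices $E$, indexed by ordered pairs of given classes. The entries are multiples of $n^{-2}y^{J'}$, where $J'$ is a fixed nonempty pattern of pairs joining $s$ to $e$. For disjoint $s,s'$, summing over an endpoint of $e$ touched by $J'$ gives $(EE^\top)_{ss'}=O(n^{-2-\gamma})$. The other $O(n)$ entries in each row are $O(n^{-2})$. So $\|E\|_{\rm op}^2=O(n^{-\gamma})$.

This proves the claim.

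**Step 2: mixing.** We use a gradient estimate in the style of Bakry and Émery (1985). Let
$$Q=\int_0^\infty e^{uH^*}e^{uH^{*\top}}du.$$
Then $c_0\mathrm{Id}\preceq Q\preceq C\,\mathrm{Id}$ and $H^*Q+QH^{*\top}=-\mathrm{Id}$.

For $|f|\le1$, let $g_e=\Delta_ee^{u\mathcal A}f$ and $F_u=\langle g,Qg\rangle$. The discrete product rule gives
$$\partial_ug_e=\mathcal Ag_e+(H(x)^\top g)_e+(1-2x_e)\sum_{s\ne e}H_{se}(x)\Delta_sg_e.$$
By (A.1), $\sum_{s\ne e}H_{se}(x)^2=O(1/n)$. All flip rates are at least $\varepsilon$. With $\omega^2=\sum_s|\Delta_sg|^2$, it follows that
$$(\partial_u-\mathcal A)F_u\le2\langle Qg,H(x)^\top g\rangle+Cn^{-1/2}|g|\,\omega-c_0\omega^2\le\rho(x)F_u.$$
By Step 1 we may take $\rho=-c_0$ on $\mathcal Q_r(\gamma)$ and $\rho=C$ elsewhere.

Apply the Feynman–Kac formula, then Jensen's inequality in time, and then Lemma A.3. For every $D$,
$$F_{\ell+u}(x)\le Cn^2e^{C\ell}\,\frac1u\int_\ell^{\ell+u}\mathbb E_xe^{u\rho(X_a)}\,da\le Cn^2e^{C\ell}\big(e^{-c_0u}+C_De^{Cu}n^{-D}\big).$$
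Take $u$ to be a large multiple of $\log n$, and then take $D$ large. This gives $|g_e|\le n^{-3}$ everywhere at time $\ell+u$. So $e^{(\ell+u)\mathcal A}f$ has oscillation at most $1/n$. Total variation distances therefore contract by a factor $1/n$ in time $O(\log n)$.

**Step 3: relative entropy.** Put $q=q_\infty$ and $\mu=\mu_k[q]$. The law $q$ is localised by Lemma A.3. The bound (A.6) and Proposition A.9 pass to the limit $u\to\infty$ at fixed $n$. Hence Lemma A.6 applies to $q$ and $\mu$.

Take $u_0=n$ and $\mu'=\mu_{k+1}[q_{u_0}]$, with a penalty constant suitable for $k+1$. Theorem 3.1 gives $\mathrm{KL}(q_{u_0}\|\mu')=O(n^{3-k})$. By Step 2, $d_{TV}(q_{u_0},q)\le e^{-c_0n}$. Since $|\log\mu'|\le Cn^2$, continuity of entropy on a set of size $2^N$ gives $\mathrm{KL}(q\|\mu')=O(n^{3-k})$.

Finally $\mathbb E_\mu\log(\mu'/\mu)\le0$, so
$$\mathrm{KL}(q\|\mu)\le\mathrm{KL}(q\|\mu')+(\mathbb E_q-\mathbb E_\mu)\log(\mu'/\mu).$$
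The function $n^{-2}\log(\mu'/\mu)$ is a feature. Lemma A.6 bounds the last term by $Cn^{3-k}$. ∎

### A.7 Proof of Proposition 3.3

Take $m=1$, and let $K$ range over the complete graphs on $k+1$ vertices. Put
$$c_s=\frac12+\eta\,n^{1-k}\sum_{K\ni s}\ \prod_{e\in K-s}\Big(x_e-\frac12\Big).$$
For small $\eta>0$, Dobrushin's condition holds. Let $q=q_\infty$ and $\mu=\mu_k[q]$, centred at their common mean, with edge variance $\sigma^2$.

Consider a tight term of (A.3) for such a $K$, with $e\notin J$. A vertex of $W$ would lie in only one block. That block would contain both ends of $e$, so its element of $J$ would be $e$. This is impossible. Hence $W=\emptyset$, which forces $J=K-e$ with each edge paired with itself. For $g$ admissible at $e$ and not involving $y_e$, we obtain
$$\kappa(g,y_{K-e})=\sigma^{2|K|-2}g_{K-e}+O(n^{-k}).$$

Under $q$, stationarity in (A.8) now gives $\kappa_K=\eta\sigma^{2|K|-2}n^{1-k}+O(n^{-k})$. Under $\mu$, the sum in (A.14) for $J=K-e$ is empty and $\theta_K=0$. So (A.15) gives $\kappa_K=O(n^{-k})$. The other terms in the moment–cumulant formula for $\mathbb Ey^K$ either agree under the two laws or are $O(n^{-k})$. Thus $S=\sum_Ky^K$ satisfies
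$$\mathbb E_qS-\mathbb E_\mu S\ge c_0n^2.$$

We next bound $\mathbb ES^2$ under either law. If two cliques $K,K'$ span $v$ vertices, then $2(v-k-1)$ of these belong to only one clique. Take a partition of $K\sqcup K'$ without singletons, and let each block share $v(B)-2$ equally among its vertices. A vertex belonging to only one clique has $k\ge4$ unrepeated edges. It therefore lies in a block with at least four vertices, or in at least two blocks with three vertices. Either way it receives at least $1/2$.

By (A.6), $|\mathbb Ey^Ky^{K'}|\le Cn^{k+1-v}$. Summing over the cliques gives $\mathbb ES^2\le Cn^{k+1}$. The Cauchy–Schwarz inequality now yields
$$c_0^2n^4\le2(\mathbb E_qS^2+\mathbb E_\mu S^2)\sum_x\big(\sqrt{q(x)}-\sqrt{\mu(x)}\big)^2\le Cn^{k+1}\,\mathrm{KL}(q\|\mu).\qquad∎$$

### A.8 Proofs of Corollaries 4.1 and 4.2

Let $\mu=\mu_k[q]$, so that $\mathrm{KL}(q\|\mu)\le Cn^{3-k}$.

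*Proof of Corollary 4.1.* Put $q_s=q(X_s=1\mid X_{-s})$. The variable $q(X_s=1\mid\Delta_st)$ is the $L^2(q)$ projection of $q_s$ onto functions of $\Delta_st$, and $\pi_s$ is such a function. Pinsker's inequality and the chain rule give
$$\mathbb E_q\big(q(X_s=1\mid\Delta_st)-q_s\big)^2\le\mathbb E_q(\pi_s-q_s)^2\le\tfrac12\mathrm{KL}(q\|\mu).$$
Now apply the Cauchy–Schwarz inequality in (2). ∎

*Proof of Corollary 4.2.* We use the minimum distance estimator of Yatracos (1985). Let $\mathcal H$ be the class of sets $\{x:\beta^\top t^{(2k+9)}(x)>a\}$. Its VC dimension is bounded independently of $n$. The empirical law $\hat q$ therefore satisfies $\mathbb E\sup_{\mathcal H}|\hat q-q|\le CL^{-1/2}$ (Devroye and Lugosi, 2001, Chapters 3–4).

Choose $\hat\mu$ to minimise $\sup_{\mathcal H}|\hat\mu-\hat q|$, up to $1/L$, among ERGMs with statistics $t^{(2k+9)}$. This family contains $\mu$. The total variation distance between two of its members is attained on a set in $\mathcal H$. Hence
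$$d_{TV}(\hat\mu,\mu)\le2\,d_{TV}(\mu,q)+2\sup_{\mathcal H}|\hat q-q|+1/L.$$
Taking expectations and applying Pinsker's inequality and the triangle inequality finishes the proof. ∎
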